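# Matching Convergence Bounds for Semi-Asynchronous Federated Learning with Linear Over-the-Air Aggregation

Claude

*Autonomous unpublished manuscript*

***Abstract*—In time-triggered semi-asynchronous federated learning, tier $m$ uploads a gradient every $m$ slots, and over-the-air computation gives the server one noisy weighted sum per slot. The existing guarantee for this system has an error floor that grows with data heterogeneity, channel noise and the number of tiers. We bound the best achievable rate from both sides for smooth nonconvex losses with bounded gradient dissimilarity. The bounds are worst-case over the dimension and over channel errors whose bias and noise levels are known in advance. At every horizon they agree up to constant factors, after allowing any fixed margin in the bound $\xi\ge2$ on the local-to-global gradient ratio. The lower bound covers all randomized, adaptive choices of weights and model updates. For heterogeneous data, finite $\xi$ and a time-invariant unbiased channel, the long-horizon rate is $\Theta(\sigma\sqrt{VL\Delta/K})$, with no margin and an explicit factor $V$. When the weights sum to one, starting all tiers together maximizes $V$. For $M$ equal tiers and fixed $\xi$, it gives $V=(\log M)^{\delta+o(1)}$ with $\delta\approx0.126$, whereas suitable staggered starts give $V<3/2$.**

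***Index Terms*—Semi-asynchronous federated learning, over-the-air computation, minimax rate, lower bounds.**

## I. Introduction

Wireless federated learning (FL) is limited by slow clients and by uplink bandwidth. Time-triggered FL [2] addresses the first limit by sorting clients into tiers that report at different periods. Over-the-air computation (AirComp) [3] addresses the second by letting the channel add the uploads. Zheng, Deng, Yi, Shin and Nallanathan [1] combined the two in the architecture SA-AirFed.

Their main theorem assumes an $L$-smooth global loss, additive and multiplicative dissimilarity bounds $\zeta$ and $\xi$, and a bound $\gamma$ on the ratio of gradient norms in nearby slots. With $M$ tiers, $K$ slots and initial gap $\Delta$, the resulting bound on the squared gradient norm [1, Theorem 1 and (27)] is at best of order

$$\frac{M\xi\gamma L\Delta}{K}+M\varepsilon_{\max}+\zeta^2, \tag{1}$$

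where $\varepsilon_{\max}$ bounds the mean square transmission error. This leaves open which of these terms are forced by the architecture and which come from the aggregation rule.

Other work treats the channel and the delays separately. On the channel side, [4], [5] give upper bounds for AirComp with heterogeneous data or links, and [6] gives information-theoretic limits for convex optimization without delays. For a single nonconvex oracle, lower bounds are known with exact [7], noisy [8] and biased [9] gradients.

On the delay side, Malenia SGD [10] has optimal time complexity for arbitrarily heterogeneous data, and Ringleader ASGD [11] matches it asynchronously under a stronger smoothness condition. Tyurin [12] extended the theory to arbitrary computation dynamics, with lower bounds for zero-respecting algorithms. He also showed that additive similarity does not improve the noise term at high accuracy, and left the multiplicative case open [13]. In these models the server receives each stochastic gradient separately. Under AirComp, tiers that report in the same slot share one observation, so the pattern of their coincidences enters the problem.

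Our contributions are as follows.

- We give upper and lower bounds on the minimax rate for every horizon, tier profile and known sequence of error levels (Theorem 1). They match up to constant factors and a fixed margin in $\xi\ge2$. No assumption involving $\gamma$ is needed.
- For the schedule and weights of [1], a modified update rule replaces (1) by $8ML\Delta/K+\varepsilon_{\max}$ for $K\ge2M$, with no dissimilarity assumption. Only the biased part of the error leaves a floor (Proposition 1).
- For heterogeneous data, finite $\xi$ and a time-invariant unbiased channel, we determine the long-horizon rate up to an absolute constant (Theorem 2).
- For weights that sum to one, we show that the simultaneous start used in [1] maximizes the noise factor in this rate. We find the exact exponent of that factor for equal tiers (Theorem 3).

Holding the model fixed while gradients are collected comes from [10], and describing the rate by a greedy sequence of times comes from [12]. Our hard instance builds on the chains and smoothed progress indicators of [7], [8]. The new ingredients are a duality between aggregation weights and hard data splits, and a chain that realizes a different split in each window while respecting both dissimilarity bounds.

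Section II gives the model, Section III the main theorem, and Section IV the algorithm. Section V evaluates the effect of noise and of the start times, and Section VI concludes. Proofs are in the appendices.

## II. System Model

### A. Tiers and Schedule

The nonempty tiers form a set $\mathcal M$ of positive integers with largest element $M$. Tier $m$ holds a share $p_m>0$ of the data, and its data-weighted loss $F_m:\mathbb R^d\to\mathbb R$ is differentiable. The global loss is $F=\sum_mp_mF_m$.

The server broadcasts $\mathbf w^{(k)}$ at the end of slot $k$, starting from $\mathbf w^{(0)}=\mathbf 0$. Tier $m$ has an offset $o_m$. It takes the broadcast whenever $k\equiv o_m\pmod m$ and uploads its gradient $m$ slots later. The tiers available in slot $k$ are therefore

$$\mathcal A_k=\{m\in\mathcal M:\ k\equiv o_m\ (\mathrm{mod}\ m),\ k\ge m\}.$$

The schedule of [1] is the *aligned* one, in which every $o_m=0$.

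### B. Over-the-Air Aggregation

Before slot $k$ the server chooses weights $\alpha^{(k)}\ge0$ with $|\alpha^{(k)}|_k\le1$. It then receives

$$\mathbf y^{(k)}=\sum_{m\in\mathcal A_k}\alpha_m^{(k)}\nabla F_m(\mathbf w^{(k-m)})+\mathbf e^{(k)}+\mathbf n^{(k)}, \tag{2}$$

where $\mathbf e^{(k)}$ is a bias, such as misalignment, and $\mathbf n^{(k)}$ is noise. As in the convergence proof of [1, (52)], the gradients are not normalized.

Here $|\cdot|_k$ is a given norm that is nondecreasing in the absolute value of each coordinate. The *simplex case*, in which it is the $\ell_1$ norm, corresponds to [1, (18c)–(18d)]. Weighted $\ell_2$ and $\ell_\infty$ norms can model total and per-tier power budgets.

### C. Problem Formulation

A *policy* chooses the weights, the broadcasts, and an output $\hat{\mathbf w}$ after slot $K$. Each choice may be any measurable function of past observations and a random seed. The policy knows the schedule, the norms and all constants in Assumptions 1–3 below. We study

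$$\text{(P1)}\qquad \mathcal R_K(\zeta,\xi)=\sup_d\ \inf_{\text{policy}}\ \sup_{\text{losses, errors}}\ \mathbb E\|\nabla F(\hat{\mathbf w})\|^2,$$

where the losses and errors range over all those satisfying the assumptions.

## III. Convergence Analysis

**Assumption 1 (Smoothness)** $\nabla F$ is $L$-Lipschitz and $F(\mathbf 0)-\inf F\le\Delta$, where $L,\Delta>0$.

**Assumption 2 (Gradient Dissimilarity)** For all $m$ and $\mathbf w$,

$$\|\nabla F_m(\mathbf w)-\nabla F(\mathbf w)\|\le\zeta,\qquad\|\nabla F_m(\mathbf w)\|\le\xi\|\nabla F(\mathbf w)\|.$$

Here $0\le\zeta<\infty$ and $2\le\xi\le\infty$. The value $\xi=\infty$ means that the second inequality is dropped.

**Assumption 3 (Channel Error)** $\mathbb E\|\mathbf e^{(k)}\|^2\le b_k^2$ and $\mathbb E\|\mathbf n^{(k)}\|^2\le\sigma_k^2$. The noise $\mathbf n^{(k)}$ has mean zero given the seed and everything before slot $k$.

Our upper bounds use Assumption 2 only at the iterates, where it follows by averaging the per-client assumption of [1]. An arbitrary error of mean square at most $\varepsilon_{\max}$ is covered by $b_k^2=\varepsilon_{\max}$ and $\sigma_k=0$.

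**Definition 1 (Window and Plan)** A window is a set $W=(a,a']$ of consecutive slots. An upload $(m,k)$ with $k\in W$ and $m\in\mathcal A_k$ is *fresh* if $k-m\ge a$. Let $\mathcal A_k(W)$ be the set of tiers with a fresh upload in slot $k$. A *plan* is a probability vector $c=(c_{m,k})$ on the fresh uploads. Its tier weights, server weights and distortion are

$$\pi_m=\sum_kc_{m,k},\qquad s_k=|c_{\cdot,k}|_k,\qquad D(c)=\sum_ks_kb_k+\Big(\sum_ks_k^2\sigma_k^2\Big)^{1/2}.$$

A global gradient of size $\epsilon$ can be split unevenly, with tier $m$ seeing $\lambda_m$ times that gradient. We describe the splits by

$$\Lambda(\epsilon)=\Big\{\lambda:\ \sum_mp_m\lambda_m=1,\ \ \lambda_m\le\xi,\ \ |\lambda_m-1|\le\zeta/\epsilon\Big\}.$$

**Definition 2 (Resolving Window)** A window *resolves* $\epsilon$ if it has a plan whose signal exceeds its distortion under every split:

$$\epsilon\sum_m\pi_m\lambda_m>D(c)\qquad\text{for all }\lambda\in\Lambda(\epsilon). \tag{3}$$

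Let $R_K(\epsilon)$ be the largest number of disjoint windows in $(0,K]$ that resolve $\epsilon$, and define

$$\epsilon_K(\zeta,\xi)=\inf\{\epsilon>0:\ (R_K(\epsilon)+1)\,\epsilon^2\ge L\Delta\}.$$

**Theorem 1 (Minimax Rate)** Under Assumptions 1–3, for every $K\ge1$ and $\rho\in(0,1]$,

$$\frac{\epsilon_K(\zeta,\xi)^2}{600^2}\ \le\ \mathcal R_K(\zeta,\xi)\ \le\ \frac{2100}{\rho^2}\,\epsilon_K\big(\zeta,(1+\rho)\xi\big)^2. \tag{4}$$

In particular, for $\xi=\infty$ the two sides agree up to an absolute constant.

*Proof:* See Appendix B.

A simple choice of plans gives an explicit bound that can be compared with (1).

**Proposition 1 (Explicit Bound)** Consider the simplex case with the aligned schedule, $b_k\le b$ and $\sigma_k\le\sigma$. Let $\Gamma=\sum_{m,m'}p_mp_{m'}\gcd(m,m')$, so that $\Gamma\le M$. Under Assumptions 1 and 3 alone, for each integer $n\in[2M,K]$ there is a policy with

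$$\mathbb E\|\nabla F(\hat{\mathbf w})\|^2\le\frac{4nL\Delta}{K}+\Big(b+3\sigma\sqrt{\Gamma/n}\Big)^2. \tag{5}$$

*Proof:* See Appendix B.

**Remark 1 (Error Floor)** With $n=2M$, $b^2=\varepsilon_{\max}$ and $\sigma=0$, the bound (5) becomes $8ML\Delta/K+\varepsilon_{\max}$. With $n=\lceil\sqrt K\rceil$ it tends to $b^2$, so neither heterogeneity nor zero-mean noise forces a floor. Bias does force one. If $b_k=b$ in the simplex case, no window resolves any $\epsilon\le b$, and (4) gives $\mathcal R_K\ge\min\{b^2,L\Delta\}/600^2$.

**Remark 2 (Staleness)** Suppose the channel is error-free and $\epsilon\le\zeta$. By Lemma 1 in Appendix A, a window resolves $\epsilon$ exactly when the tiers without a fresh upload hold a data share below $\max\{1/\xi,\epsilon/(\epsilon+\zeta)\}$. The relevant delay is thus a quantile of the tier profile. This quantile can jump as $\xi$ varies, and the margin $\rho$ keeps the algorithm away from such a threshold.

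**Remark 3 (Scope of the Lower Bound)** The lower bound concerns the linear interface (2), not arbitrary channel codes. Its noise is Gaussian, independent across slots and independent of the signals. The covariance is diagonal and slot-dependent. We do not claim the lower bound when the noise is required to be white.

## IV. Optimal Aggregation Algorithm

A window resolves $\epsilon$ exactly when the following problem has a positive value:

$$\text{(P2)}\qquad\max_{\text{plans }c}\ \Big\{\epsilon\min_{\lambda\in\Lambda(\epsilon)}\sum_m\pi_m\lambda_m-D(c)\Big\}.$$

The objective is concave. In the simplex case, dualizing the inner linear program gives a second-order cone program. It involves neither the gradients nor $d$, so it can be solved before training.

**Algorithm 1: Windowed aggregation with target $\epsilon$ and learning rate $\eta$**

1. Set $a_0=0$. Let $a_j$ be the least integer for which $(a_{j-1},a_j]$ resolves $\epsilon$. Keep the $R$ windows with $a_j\le K$, each with a plan satisfying (3).
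2. Set $\mathbf w_1=\mathbf 0$. For $j=1,\dots,R$:
   - Broadcast $\mathbf w_j$ at times $a_{j-1},\dots,a_j-1$.
   - In each slot of window $j$ with $s_k>0$, use the weights $\alpha_m^{(k)}=c_{m,k}/s_k$.
   - Form $\mathbf u_j=\sum_ks_k\mathbf y^{(k)}$ over the window and set $\mathbf w_{j+1}=\mathbf w_j-\eta\mathbf u_j$.
3. Output a uniformly random one of $\mathbf w_1,\dots,\mathbf w_R$, or $\mathbf 0$ if $R=0$.

A window containing a resolving window also resolves, so the greedy rule gives $R=R_K(\epsilon)$. By Minkowski's inequality and the orthogonality of the noise terms,

$$\mathbf u_j=\sum_m\pi_m\nabla F_m(\mathbf w_j)+\mathbf r_j,\qquad\mathbb E\|\mathbf r_j\|^2\le D(c)^2. \tag{6}$$

In the simplex case, both $\alpha^{(k)}$ and $(s_k)$ sum to one, as in the two aggregation stages of [1]. Unlike in [1], the memory spans a window and the model moves once per window.

## V. Impact of Noise and Start Times

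Throughout this section, the norm does not depend on $k$, $b_k=0$, $\sigma_k=\sigma>0$, $\zeta>0$ and $2\le\xi<\infty$.

For $\lambda\ge0$, the strongest signal that a set $\mathcal A$ of tiers can deliver in one slot is

$$H(\lambda;\mathcal A)=\max\Big\{\sum_{m\in\mathcal A}\alpha_m\lambda_m:\ \alpha\ge0,\ |\alpha|\le1\Big\}. \tag{7}$$

In the simplex case this is $\max_{m\in\mathcal A}\lambda_m$, with value $0$ for empty $\mathcal A$. Let $P$ be the least common multiple of the tiers, let $U$ be uniform modulo $P$, and put $\mathcal A(U)=\{m:U\equiv o_m\ (\mathrm{mod}\ m)\}$. Define the *noise factor* $V$ by

$$\frac1V=\min\Big\{\mathbb E\,H(\lambda;\mathcal A(U))^2:\ 0\le\lambda_m\le\xi,\ \sum_mp_m\lambda_m=1\Big\}. \tag{8}$$

**Theorem 2 (Long-Horizon Rate)** Under the conditions of this section, as $K\to\infty$ with all other parameters fixed,

$$600^{-2}-o(1)\ \le\ \frac{\mathcal R_K(\zeta,\xi)}{\sigma\sqrt{VL\Delta/K}}\ \le\ \sqrt2+o(1).$$

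*Proof:* See Appendix C.

Thus, at high accuracy, the optimal training time is proportional to $V$ up to absolute constants.

**Theorem 3 (Start Times)** In the simplex case, write $V(o)$ for the noise factor with offsets $o$.

(a) Every $o$ satisfies $1\le V(o)\le V(0)\le\Gamma$, and some $o$ satisfies $V(o)\le1+\sum_m(m-1)p_m^2$.

(b) Let $p_m=1/M$ for $m=1,\dots,M$, and fix $\xi\in[2,\infty)$. Then some $o$ has $V(o)<3/2$, while

$$V(0)=(\log M)^{\delta+o(1)}\qquad(M\to\infty).$$

Here $\delta=\tau\log\tau-\tau+1\approx0.126$, and $\tau\approx0.542$ is the root in $(0,1)$ of

$$(1+\tau)\log(1+\tau)-\tau\log\tau=1. \tag{9}$$

*Proof:* See Appendix D.

For comparison, synchronous AirComp places every client in tier $M$ and has $V=M$. The effect of the offsets depends on the weight constraint. For a weighted $\ell_2$ norm, the expectation in (8) is a sum over tiers and the offsets play no role.

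## VI. Conclusion

For smooth nonconvex losses and linear AirComp with known error levels, the number of resolving windows determines the minimax rate of time-triggered FL, up to constants and a margin in $\xi$. The floors from heterogeneity and zero-mean noise in the earlier guarantee are avoidable, while a floor from bias is not. Removing the margin at finite horizons, treating $\xi<2$, and proving the lower bound for white noise remain open.

## Appendix A: Proof of Lemmas

Write $H_k$ for (7) with the norm $|\cdot|_k$.

**Lemma 1** A window $W$ fails to resolve $\epsilon$ if and only if there are a nonnegative $\lambda\in\Lambda(\epsilon)$ and numbers $z_k\ge0$ with $\sum_{k\in W}z_k^2\le1$ such that

$$\epsilon H_k(\lambda;\mathcal A_k(W))\le b_k+\sigma_kz_k\qquad(k\in W). \tag{10}$$

*Proof:* If there is no fresh upload, then $W$ fails and $\lambda=\mathbf 1$, $z=0$ satisfy (10). Otherwise, let

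$$\mathcal L(c;\lambda,z)=\epsilon\sum_{m,k}c_{m,k}\lambda_m-\sum_k|c_{\cdot,k}|_k(b_k+\sigma_kz_k).$$

Its minimum over $z$ is $\epsilon\sum_m\pi_m\lambda_m-D(c)$. Hence $W$ fails exactly when $\max_c\min_{\lambda,z}\mathcal L\le0$, and (10) implies this.

Conversely, $\mathcal L$ is continuous, concave in $c$ and affine in $(\lambda,z)$, and both domains are compact and convex. If $W$ fails, the minimax theorem gives one pair $(\lambda,z)$ with $\mathcal L\le0$ for every plan. Apply this to plans supported on one slot and on the tiers with $\lambda_m>0$. By monotonicity of the norm, (10) holds for the positive part $\lambda_+$.

Finally, replace $\lambda_+$ by $\min\{\lambda_+,\theta\}$, choosing $\theta\ge1$ so that the $p$-weighted mean is $1$. Each new entry lies between $\lambda_m$ and $1$. The new vector therefore belongs to $\Lambda(\epsilon)$, and it still satisfies (10). ∎

We next construct the hard losses. Let $\mathbf x=(\mathbf x_1,\dots,\mathbf x_J)$ have blocks in $\mathbb R^{d_0}$, and fix unit vectors $\mathbf v_1,\dots,\mathbf v_J\in\mathbb R^{d_0}$. Let $\Psi(t)$ equal $0$ for $t\le1/2$, equal $\sin^2(2\pi(t-1/2))$ on $[1/2,3/4]$, and equal $1$ for $t\ge3/4$. Then $0\le\Psi'\le2\pi$, $(\Psi')^2\le16\pi^2\Psi$, and $\Psi'$ is $8\pi^2$-Lipschitz. Put

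$$t_j=e^{-\|\mathbf x_j-\mathbf v_j\|^2},\quad\varrho_j=\tfrac12(\|\mathbf x_j\|-1)_+^2,\quad\Psi_j=\Psi(t_j),\quad\Psi_0=1,\quad Q_j=\prod_{i>j}(1-\Psi_i).$$

Given vectors $\lambda^1,\dots,\lambda^J$ of $p$-weighted mean $1$, let $\bar\mu=\max_{m,j}|\lambda_m^j-1|$ and define

$$f=\sum_{j=1}^J(\varrho_j-\Psi_{j-1}t_j-2\Psi_j),\qquad f_m=f-\sum_{j=1}^J(\lambda_m^j-1)\,t_j\Psi_{j-1}Q_{j-1}.$$

**Lemma 2** These functions have the following properties.

1. $\sum_mp_mf_m=f$, the gradient $\nabla f$ is $300$-Lipschitz, and $f(\mathbf 0)-\inf f\le3J$.
2. $\|\nabla f_m-\nabla f\|\le\bar\mu\min\{\|\nabla f\|,27\}$ everywhere.
3. If $t_J<3/4$, then $\|\nabla f\|\ge1/20$.
4. On the open set $O_j=\{\mathbf x:t_i<1/2\text{ for all }i\ge j\}$,
$$f_m=f_m^j-\lambda_m^j\Psi_{j-1}t_j, \tag{11}$$
where $f_m^j$ is a $C^1$ function on the whole space that involves only $\mathbf v_1,\dots,\mathbf v_{j-1}$. Moreover, $\|\nabla(\Psi_{j-1}t_j)\|\le7$ everywhere.

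*Proof:* We have $0<t_j\le1$, $\|\nabla t_j\|\le1$ and $\|\nabla^2t_j\|\le2$. With $t_{J+1}=0$, block $j$ of the gradient is

$$\nabla_jf=\nabla\varrho_j-A_j\nabla t_j,\qquad A_j=\Psi_{j-1}+\Psi'(t_j)(2+t_{j+1})\in[0,20].$$

If $\|\mathbf x_j\|\ge1$, then $\langle\mathbf x_j-\mathbf v_j,\mathbf x_j\rangle\ge0$. Hence $\langle\nabla\varrho_j,\nabla t_j\rangle\le0$ everywhere, and

$$\|\nabla_jf\|^2\ge\|\nabla\varrho_j\|^2+A_j^2\|\nabla t_j\|^2. \tag{12}$$

1) The identity holds because each $\lambda^j$ has mean $1$. The Jacobian of $(A_j)$ with respect to $(t_j)$ is symmetric and tridiagonal, with norm at most $24\pi^2+4\pi<250$ almost everywhere. Also, $\nabla\varrho_j$ is $1$-Lipschitz. So $\nabla f$ has Lipschitz constant at most $250+2\cdot20+1<300$. Finally, $f(\mathbf 0)\le0$ and $f\ge-3J$.

2) Put $\mu_j=\lambda_m^j-1$ and $\mu_{J+1}=0$. Then $\nabla_j(f-f_m)=E_j\nabla t_j$, where

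$$E_j=\mu_j\Psi_{j-1}Q_{j-1}+\Psi'(t_j)Q_j\Big[\mu_{j+1}t_{j+1}-\sum_{i\le j}\mu_it_i\Psi_{i-1}\prod_{l=i}^{j-1}(1-\Psi_l)\Big].$$

The weights $\Psi_{i-1}\prod_{l=i}^{j-1}(1-\Psi_l)$, $1\le i\le j$, sum to $1$ by telescoping. Therefore

$$|E_j|\le\bar\mu\big(\Psi_{j-1}Q_{j-1}+2\Psi'(t_j)Q_j\big)\le\bar\mu A_j.$$

With (12), this gives the bound $\bar\mu\|\nabla f\|$. Telescoping also gives $\sum_{j=0}^J\Psi_jQ_j=1$, so $\sum_j(\Psi'(t_j)Q_j)^2\le16\pi^2$. Hence $\|(E_j)_j\|_2\le(1+8\pi)\bar\mu\le27\bar\mu$.

3) Take the first $j$ with $t_j<3/4$. Then $A_j\ge1$, and $r=\|\mathbf x_j-\mathbf v_j\|>1/2$. If $r\le2.1$, then $\|\nabla t_j\|=2re^{-r^2}\ge1/20$. Otherwise $\|\nabla\varrho_j\|\ge0.1$. In both cases (12) gives the claim.

4) Setting $\Psi_i=0$ for all $i\ge j$ in the definition of $f_m$ gives (11). The last bound follows from $\sqrt{1+4\pi^2}<7$. ∎

## Appendix B: Proof of Theorem 1 and Proposition 1

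### A. Upper Bound

Run Algorithm 1 with $\xi'=(1+\rho)\xi$ in place of $\xi$, with $\eta=\rho/(128L)$, and with any $\epsilon$ such that $(R+1)\epsilon^2\ge L\Delta$. If $R=0$, then $\|\nabla F(\mathbf 0)\|^2\le2L\Delta\le2\epsilon^2$. Assume now that $R\ge1$, and fix a window.

Taking $\lambda=\mathbf 1$ in (3) gives $D(c)<\epsilon$. Taking $\lambda=\mathbf 1+\mu$ gives

$$\sum_m\pi_m\mu_m\ge-1\quad\text{whenever}\quad\sum_mp_m\mu_m=0,\ \ \mu_m\le\xi'-1,\ \ |\mu_m|\le\zeta/\epsilon. \tag{13}$$

Write $\mathbf g_m=\nabla F_m(\mathbf w_j)$, $\mathbf g=\nabla F(\mathbf w_j)$, $\bar{\mathbf u}=\sum_m\pi_m\mathbf g_m$ and $G=(\|\mathbf g\|^2+4\epsilon^2)^{1/2}$. We apply (13) twice. In both applications, $|\mu_m|\le\zeta/\epsilon$ follows from $G\ge\max\{\|\mathbf g\|,2\epsilon\}$.

First, for a unit vector $\mathbf v$, take $\mu_m=-\langle\mathbf g_m-\mathbf g,\mathbf v\rangle/(3G)$. This is at most $(\xi+1)/3\le\xi-1$. We obtain $\|\bar{\mathbf u}-\mathbf g\|\le3G$, and so $\|\bar{\mathbf u}\|\le4G$.

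Second, take $\mu_m=(1+\rho)\langle\mathbf g_m-\mathbf g,\mathbf g\rangle/G^2$. This is at most $(1+\rho)(\xi-1)\le\xi'-1$. We obtain

$$\langle\bar{\mathbf u},\mathbf g\rangle\ge\|\mathbf g\|^2-\frac{G^2}{1+\rho}\ge\frac\rho2\|\mathbf g\|^2-4\epsilon^2.$$

Now use smoothness, (6), and $|\langle\mathbf g,\mathbf r_j\rangle|\le\rho\|\mathbf g\|^2/4+\|\mathbf r_j\|^2/\rho$:

$$\begin{aligned}\mathbb E[F(\mathbf w_{j+1})-F(\mathbf w_j)]&\le-\eta\,\mathbb E\langle\mathbf g,\bar{\mathbf u}+\mathbf r_j\rangle+L\eta^2\,\mathbb E\big[16G^2+\|\mathbf r_j\|^2\big]\\&\le-\frac{\eta\rho}{8}\mathbb E\|\mathbf g\|^2+\frac{6\eta\epsilon^2}{\rho}.\end{aligned}$$

Summing over the windows and using $L\Delta\le2R\epsilon^2$ gives

$$\mathbb E\|\nabla F(\hat{\mathbf w})\|^2\le\rho^{-2}\big(1024L\Delta/R+48\epsilon^2\big)\le2100\rho^{-2}\epsilon^2.$$

Taking the infimum over $\epsilon$ proves the upper bound.

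### B. Lower Bound

Fix $0<\epsilon<\epsilon_K(\zeta,\xi)$ and put $J=R_K(\epsilon)+1$, so that $J\epsilon^2<L\Delta$. Let $a_0,\dots,a_{J-1}$ be the greedy times of Algorithm 1, and set $a_J=K+1$. None of the possibly empty windows $W_j=(a_{j-1},a_j-1]$ resolves $\epsilon$. Lemma 1 supplies $\lambda^j$ and $(z_k)_{k\in W_j}$ for each of them. Since $\lambda^j\ge0$ and $\xi\ge2$, we have $\bar\mu\le\min\{\xi-1,\zeta/\epsilon\}$.

*1) The losses.* Draw the $\mathbf v_j$ independently and uniformly from $\{\pm d_0^{-1/2}\}^{d_0}$. Define

$$F_m(\mathbf w)=\frac{\epsilon^2}{3L}f_m(\mathbf x),\qquad\mathbf x=\frac{L\mathbf w}{10\epsilon}.$$

Then $\nabla F_m=(\epsilon/30)\nabla f_m$. Parts 1 and 2 of Lemma 2 give Assumptions 1 and 2 for every draw.

*2) The channel.* The slots $a_1,\dots,a_{J-1}$ are error-free. For $k\in W_j$, put

$$\mathbf S_k=-\frac{\epsilon}{30}\sum_{m\in\mathcal A_k(W_j)}\alpha_m^{(k)}\lambda_m^j\,\nabla(\Psi_{j-1}t_j)(\mathbf x^{(k-m)}).$$

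This vector is supported on blocks $j-1$ and $j$, or on block $1$ alone if $j=1$. By (10) and Lemma 2, $\|\mathbf S_k\|\le\frac7{30}(b_k+\sigma_kz_k)$.

Let $\mathbf e^{(k)}=-b_k\mathbf S_k/(b_k+\sigma_kz_k)$, read as zero if the denominator vanishes. Let $\mathbf n^{(k)}$ have independent $\mathcal N(0,\sigma_k^2/(2d_0))$ coordinates on those blocks and vanish elsewhere. Then Assumption 3 holds, and

$$\|\mathbf S_k+\mathbf e^{(k)}\|\le\tfrac7{30}\sigma_kz_k. \tag{14}$$

*3) An auxiliary run.* Fix a policy. No upload up to slot $K$ uses $\mathbf w^{(K)}$, so we may identify $\mathbf w^{(K)}$ with the output. Let $j(k)$ be the index $j$ with $a_{j-1}\le k<a_j$.

Consider an auxiliary run with the same seed, noise and formula for the bias. In this run, every gradient at $\mathbf x^{(k)}$ is computed from the right side of (11) with $j=j(k)$, whether or not $\mathbf x^{(k)}\in O_{j(k)}$. Let $B_j$ be the event that, in this run,

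$$\langle\mathbf v_j,\mathbf x_j^{(k)}\rangle>\tfrac12\|\mathbf x_j^{(k)}\|\qquad\text{for some }k<a_j.$$

If $\langle\mathbf v_j,\mathbf x_j\rangle\le\|\mathbf x_j\|/2$, then $\|\mathbf x_j-\mathbf v_j\|^2\ge3/4$, and so $t_j<1/2$. Thus, outside $\bigcup_jB_j$, we have $\mathbf x^{(k)}\in O_{j(k)}$ for every $k$. By induction on $k$, the true and auxiliary runs then coincide. Part 3 of Lemma 2 gives $\|\nabla F(\hat{\mathbf w})\|\ge\epsilon/600$ on this event.

*4) The probability of $B_j$.* Consider the auxiliary run before slot $a_j$. An upload that is not fresh for $W_j$ was computed at a broadcast made before time $a_{j-1}$, so its formula does not involve $\mathbf v_j$. Hence $\mathbf v_j$ enters the observations only through the shifts $\mathbf S_k+\mathbf e^{(k)}$ with $k\in W_j$.

Let $\mathbb P$ be the joint law of the vectors $\mathbf v_i$, the seed and the observations before slot $a_j$. Let $\mathbb Q$ be the law obtained by deleting those shifts. Under $\mathbb Q$, the broadcasts before time $a_j$ are independent of $\mathbf v_j$. Hoeffding's inequality gives $\mathbb Q(B_j)\le(K+1)e^{-d_0/8}$.

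The density $Z=d\mathbb P/d\mathbb Q$ is a product of Gaussian likelihood ratios. A slot with $\sigma_k=0$ has no shift, by (14). For every other slot in $W_j$, the conditional second moment of its factor under $\mathbb Q$ is

$$\exp\big(2d_0\|\mathbf S_k+\mathbf e^{(k)}\|^2/\sigma_k^2\big)\le\exp(d_0z_k^2/9).$$

Successive conditioning gives $\mathbb E_{\mathbb Q}Z^2\le e^{d_0/9}$. By the Cauchy–Schwarz inequality,

$$\mathbb P(B_j)\le\sqrt{K+1}\,e^{-d_0/144}.$$

Averaged over the vectors $\mathbf v_j$, the risk of every policy is therefore at least

$$\big(1-J\sqrt{K+1}\,e^{-d_0/144}\big)(\epsilon/600)^2.$$

For each policy, some fixed draw has at least this risk. Let $d_0\to\infty$ and then $\epsilon\uparrow\epsilon_K(\zeta,\xi)$. ∎

### C. Proof of Proposition 1

Run steps 2 and 3 of Algorithm 1 with $\eta=1/L$ on $R=\lfloor K/n\rfloor\ge K/(2n)$ consecutive windows of length $n$. In each window, tier $m$ has at least $\lfloor n/m\rfloor-1\ge n/(3m)$ fresh uploads. Spread the mass $p_m$ evenly over them.

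Then $\pi=p$, the $s_k$ sum to one in each window, and $s_k\le(3/n)\sum_{m\mid k}mp_m$. Hence

$$\sum_{k=1}^{Rn}s_k^2\le\frac9{n^2}\sum_{m,m'}mm'p_mp_{m'}\frac{Rn}{\operatorname{lcm}(m,m')}=\frac{9R\Gamma}{n}.$$

By (6) and Minkowski's inequality, $R^{-1}\sum_j\mathbb E\|\mathbf r_j\|^2\le(b+3\sigma\sqrt{\Gamma/n})^2$. Smoothness gives

$$F(\mathbf w_{j+1})\le F(\mathbf w_j)-\frac{\|\nabla F(\mathbf w_j)\|^2-\|\mathbf r_j\|^2}{2L}.$$

Summing over $j$ proves (5). ∎

## Appendix C: Proof of Theorem 2

Let $\epsilon\le\zeta/(\xi+1)$. The nonnegative elements of $\Lambda(\epsilon)$ are then exactly the feasible vectors in (8). By Lemma 1, a window $W$ resolves $\epsilon$ if and only if every such vector satisfies

$$\epsilon^2\sum_{k\in W}H(\lambda;\mathcal A_k(W))^2>\sigma^2. \tag{15}$$

*Lower bound.* For the minimizer in (8) and a window of length $n$, periodicity bounds the sum in (15) by $(n+P)/V$. Every resolving window therefore has length greater than $\sigma^2V/\epsilon^2-P$. For small $\epsilon$ this gives

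$$(R_K(\epsilon)+1)\epsilon^2\le\epsilon^2+\frac{K\epsilon^4}{\sigma^2V-P\epsilon^2}.$$

Fix $\theta\in(0,1)$. For large $K$, the right side is less than $L\Delta$ whenever $\epsilon^2\le\theta\sigma\sqrt{VL\Delta/K}$. Apply Theorem 1 and let $\theta\uparrow1$.

*Upper bound.* Fix a large multiple $n$ of $P$, and put $\epsilon^2=\sigma^2V/(n-2P)$. The windows $((j-1)n,jn]$ have identical patterns of fresh uploads. All uploads in their last $n-P$ slots are fresh, because $P\ge M$. The sum in (15) is thus at least $(n-P)/V$, and these windows resolve $\epsilon$ with a common plan.

Let $h=\min_{\lambda\in\Lambda(\epsilon)}\sum_m\pi_m\lambda_m$, so that $D(c)<h\epsilon$. We use the notation of Appendix B. If $\mathbf g\ne\mathbf 0$, the vector $\lambda_m=\langle\mathbf g_m,\mathbf g\rangle/\|\mathbf g\|^2$ lies in $\Lambda(\epsilon)$. Hence $\langle\bar{\mathbf u},\mathbf g\rangle\ge h\|\mathbf g\|^2$. Also $\|\bar{\mathbf u}\|\le\xi\|\mathbf g\|$, and $\mathbf r_j$ has conditional mean zero.

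Use the learning rate $\eta/h$ on $R=\lfloor K/n\rfloor$ windows. Summing the smoothness inequality gives

$$\Big(1-\frac{L\eta\xi^2}{2h^2}\Big)\mathbb E\|\nabla F(\hat{\mathbf w})\|^2\le\frac{\Delta}{\eta R}+\frac{L\eta\epsilon^2}{2}.$$

With $\eta=\sqrt{2\Delta/(L\epsilon^2R)}$, it follows that

$$\limsup_{K\to\infty}\sqrt K\,\mathcal R_K\le\sigma\sqrt{2VL\Delta\,n/(n-2P)}.$$

Let $n\to\infty$. ∎

## Appendix D: Proof of Theorem 3

### A. Part (a)

The choice $\lambda=\mathbf 1$ gives $V\ge1$. For a feasible $\lambda$, put $Y=\max_{m\in\mathcal A(U)}\lambda_m$. Then

$$\mathbb EY^2=\int_0^\infty\Pr\big(U\equiv o_m\ (\mathrm{mod}\ m)\text{ for some }m\text{ with }\lambda_m^2>t\big)\,dt.$$

Rogers' theorem [14, Ch. V] states that a finite union of residue classes with given moduli has the smallest density when all residues are zero. Applying it to the integrand gives $V(o)\le V(0)$.

Let $X=\sum_{m\in\mathcal A(U)}mp_m$. Since $\Pr(m\in\mathcal A(U))=1/m$, we have $1=\sum_mp_m\lambda_m\le\mathbb E[XY]$. The Cauchy–Schwarz inequality gives $V(o)\le\mathbb EX^2$. For $o=0$, this second moment is $\Gamma$. Its average over independent uniform offsets is

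$$\sum_mmp_m^2+\sum_{m\ne m'}p_mp_{m'}=1+\sum_m(m-1)p_m^2.$$

This proves (a). For $p_m=1/M$ the last expression is below $3/2$, which is the first claim of (b).

### B. Part (b)

We count prime factors as in the study of integers with a divisor in a given interval, due to Erdős, Hall, Tenenbaum and Ford [15], [16]. Our exponent differs from their $0.086\ldots$ because, for fixed $\xi$, tiers with an atypical number of prime factors carry too little data to matter.

*1) Preliminaries.* Let $\ell_t=\log\log t$ and $\ell=\ell_M$. Let $\Omega(n,t)$ count the prime factors $q\le t$ of $n$ with multiplicity, and write $\Omega(n)=\Omega(n,M)$. Put $I(y)=y\log y-y+1$. Equation (9) says that $I(\tau)=I(1+\tau)=\delta$.

Besides Mertens' estimate $\sum_{q\le t}1/q=\ell_t+O(1)$, we use two standard bounds [17, Ch. III.3]. The Turán–Kubilius inequality gives

$$\sum_{m\le M}(\Omega(m,t)-\ell_t)^2\ll M\ell\qquad(3\le t\le M). \tag{16}$$

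For fixed $0<y\le1$, the mean value bound for nonnegative multiplicative functions gives

$$\sum_{n\le T}y^{\Omega(n,t)}\ll T(\log\min\{t,T\})^{y-1}\qquad(t,T\ge3). \tag{17}$$

By the Chinese remainder theorem, the law of $\mathcal A(U)$ is unchanged if we take $U=\prod_{q\le M}q^{\nu_q}$, with independent exponents satisfying $\Pr(\nu_q\ge i)=q^{-i}$. If $n$ has no prime factor above $M$, then $\Pr(n\mid U)=1/n$, and conditionally on this event $U/n$ has the law of $U$. For fixed $0<y<2$,

$$\mathbb E\,y^{\Omega(U,t)}=\prod_{q\le t}\frac{1-1/q}{1-y/q}\asymp e^{(y-1)\ell_t}. \tag{18}$$

Markov's inequality now gives $\Pr(\Omega(U)\le y\ell)\ll e^{-I(y)\ell}$ for $0<y<1$, and $\Pr(\Omega(U)\ge y\ell)\ll e^{-I(y)\ell}$ for $1<y<2$.

Fix a small $\theta>0$ and let $M$ be large. Call $n$ *$y$-regular* if $|\Omega(n,t)-y\ell_t|\le\theta\ell$ for all $3\le t\le M$. Let $\mathcal G$ be the set of $1$-regular $m\le M$. Apply (16) and Chebyshev's inequality at $O(1/\theta)$ values of $t$, and use monotonicity in $t$ between them. This gives $|\mathcal G|=(1-o(1))M$.

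Let $\mathcal K$ be the set of $\tau$-regular integers. Tilt the law of $U$ by $\tau^{\Omega(U)}$. The exponents remain independent, now with tails $(\tau/q)^i$, so $\Omega(U,t)$ has mean $\tau\ell_t+O(1)$ and variance $O(\ell)$. The same argument shows that $\mathcal K$ has tilted probability $1-o(1)$. Undoing the tilt with (18) gives

$$\kappa:=\Pr(U\in\mathcal K)\gg e^{(\tau-1)\ell}\tau^{-(\tau-\theta)\ell}=e^{-(\delta+O(\theta))\ell}. \tag{19}$$

*2) Lower bound on $V(0)$.* Let $\mathcal G'=\mathcal G\cap(M/4,M]$. Take $\lambda_m=M/|\mathcal G'|\le2$ on $\mathcal G'$ and $\lambda_m=0$ elsewhere. If some $m\in\mathcal G'$ divides $U$, then either $\Omega(U/m)\le\tau\ell$ or $\Omega(U)\ge(1+\tau-\theta)\ell$. Therefore

$$\frac1{V(0)}\ll\sum_{m\in\mathcal G'}\frac{e^{-I(\tau)\ell}}m+e^{-I(1+\tau-\theta)\ell}\ll e^{-(\delta-O(\theta))\ell}.$$

*3) Upper bound on $V(0)$.* Define

$$X'=\sum_{m\in\mathcal G}\frac mM\,\mathbb 1\{m\mid U,\ U/m\in\mathcal K\}.$$

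For every feasible $\lambda$, the bound $\lambda_m\le\xi$ gives

$$\mathbb E[X'Y]\ge\frac\kappa M\sum_{m\in\mathcal G}\lambda_m\ge\kappa\big(1-\xi(1-|\mathcal G|/M)\big)\ge\frac\kappa2.$$

Hence $V(0)\le4\,\mathbb E[X'^2]/\kappa^2$. By (19), it suffices to prove

$$\mathbb E[X'^2]\le e^{-(\delta-O(\theta))\ell}. \tag{20}$$

Write $m=ga$ and $m'=ga'$, where $g=\gcd(m,m')$. Conditioning on $gaa'\mid U$ gives

$$\mathbb E[X'^2]=\sum_{m,m'\in\mathcal G}\frac g{M^2}\Pr(aU\in\mathcal K,\ a'U\in\mathcal K).$$

Assign to each pair the smallest $t\in\{M2^{-i}:i\ge0\}$ with $t\ge\max\{a,a',3\}$. Then $g\le6M/t$. On the event being counted, regularity gives

$$\begin{gathered}\Omega(g,t)+\Omega(a)\le\ell_t+\theta\ell,\qquad\Omega(U,t)+\Omega(a)\le\tau\ell_t+\theta\ell,\\\Omega(U)-\Omega(U,t)\le\tau(\ell-\ell_t)+2\theta\ell.\end{gathered}$$

The first two inequalities also hold with $a'$ in place of $a$. Put $x=(1+\tau)^{-1/2}$ and $y=\tau x$. Since $x,y,\tau<1$, the indicator of these five inequalities is at most

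$$e^{O(\theta\ell)}\,x^{2\Omega(g,t)-2\ell_t}\,(xy)^{\Omega(a)+\Omega(a')}\,y^{2\Omega(U,t)-2\tau\ell_t}\,\tau^{\Omega(U)-\Omega(U,t)-\tau(\ell-\ell_t)}.$$

We sum this bound over all $g\le6M/t$ and $a,a'\le t$. Let $t_*=\min\{t,6M/t\}$. By (17), (18) and the independence of the exponents,

$$\begin{gathered}\sum_g\frac g{M^2}x^{2\Omega(g,t)}\ll\frac{e^{x^2\ell_t}}{t^2\log t_*},\qquad\sum_{a,a'}(xy)^{\Omega(a)+\Omega(a')}\ll t^2e^{2(xy-1)\ell_t},\\\mathbb E\Big[y^{2\Omega(U,t)}\tau^{\Omega(U)-\Omega(U,t)-\tau(\ell-\ell_t)}\Big]\ll e^{(y^2-1)\ell_t-\delta(\ell-\ell_t)}.\end{gathered}$$

The total coefficient of $\ell_t$ in the exponent is

$$(x+y)^2-3-2\log x-2\tau\log y+\delta=(1+\tau)\log(1+\tau)-\tau\log\tau-1,$$

which is zero by (9). Each $t$ therefore contributes $\ll e^{-(\delta-O(\theta))\ell}/\log t_*$. The sum of $1/\log t_*$ over the dyadic values of $t$ is $O(\ell)$, and (20) follows.

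Combining the two bounds gives $V(0)=e^{(\delta+O(\theta))\ell}$ for all large $M$. Let $\theta\downarrow0$. ∎
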